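# The value of sparsity with many dummy controls: Exact efficiency bounds between post double Lasso and OLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $p$ controls and $p/n\to c\in(0,1)$, the variance of OLS exceeds the nominal variance of post double Lasso by the factor $1+c+c^2+\cdots$. We ask how much of this factor any estimator can avoid when at most $k=n^\kappa$ controls are relevant. The design is fixed, and the errors are normal and homoscedastic. For a typical realization of independent centered dummies, each active in order $n^a$ observations, the answer is a staircase. If $1/2<\kappa<2/3$ and $(2\kappa-1)/a$ is not an integer, the asymptotic minimax variance factor is exactly $1+c+\cdots+c^j$ with $j=\lceil(2\kappa-1)/a\rceil$. A polynomial-time estimator attains it. OLS is asymptotically minimax for every well-conditioned design when $\kappa>2/3$, and for orthogonal designs as soon as $k/\sqrt n\to\infty$.

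**Keywords:** post double Lasso, OLS, omitted variable bias, many controls, efficiency bound

**JEL codes:** C13, C21, C55

## 1 Introduction

A researcher with many controls, but fewer controls than observations, can either select among them or include them all. Wüthrich and Zhu (2023) show that the leading selection method, the post double Lasso of Belloni et al. (2014), can have an omitted variable bias (OVB) larger than its standard deviation, even in sparse models with orthogonal controls. In their simulations OLS restores coverage at the cost of longer intervals. Their lower bounds concern particular estimators, so they leave open how much of this cost is necessary.

We answer this question in the model
$$
Y=D\alpha^*+X\beta^*+\eta,\qquad D=X\gamma^*+v. \tag{1}
$$
The $n\times p$ matrix $X$ is fixed and $p/n\to c\in(0,1)$. The errors $\eta\sim\mathcal N(0,\sigma_\eta^2I_n)$ and $v\sim\mathcal N(0,\sigma_v^2I_n)$ are independent. At most $k$ controls enter the two equations. We measure variances in units of $\sigma_\eta^2/(n\sigma_v^2)$. Post double Lasso has variance factor $1$ when $k\log p=o(\sqrt n)$, and OLS has variance factor $1/(1-c)=1+c+c^2+\cdots$ for every $k$.

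Our main result is that, with dummy controls, the terms of this series become unavoidable one at a time. Let $X$ be a typical realization of independent centered dummies, each active in about $d\asymp n^a$ observations, where $0<a\le1$. For every fixed $j\ge1$, the asymptotic minimax variance factor is
$$
V_j=1+c+\cdots+c^j\qquad\text{when}\qquad \sqrt n\,d^{(j-1)/2}\ll k\le\frac{\min\{\sqrt n\,d^{j/2},\,n^{2/3}\}}{(\log n)^K}, \tag{2}
$$
where $K$ depends only on $j$. Once $k\gg(n\log n)^{2/3}$, all remaining terms become unavoidable together and OLS is minimax. This last statement holds for every well-conditioned design. For orthogonal designs, OLS is already minimax when $k\gg\sqrt n$.

The lower bounds apply to all estimators. They come from sparse confounders whose aggregate effect cannot be distinguished from a change in the correlation between the two reduced form errors. The upper bound comes from a quadratic estimating equation whose bias we control uniformly over all sparse coefficient vectors, including those that depend on $X$.

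The closest earlier comparison of the two methods is that of Kolesár et al. (2026). They observe that sparsity can reduce the variance of OLS by at most the factor $1-p/n$. Formula (2) determines how much of this reduction is available. The efficiency bounds of Janková and van de Geer (2018) assume $k\log p=o(\sqrt n)$. Cai and Guo (2017) obtain the rate $n^{-1/2}+k\log p/n$ for random designs with $k$ polynomially smaller than $\sqrt p$, which excludes $k>\sqrt n$ when $p<n$. Javanmard and Montanari (2018) and Bellec and Zhang (2022) allow larger $k$ when the treatment equation is known or much sparser. The exponent $2/3$ appears in the latter paper in a different role, as the point where the debiased Lasso needs a degrees-of-freedom adjustment.

Our estimator is related to the higher-order bias corrections of Robins et al. (2008), Kong and Valiant (2018), and Chetverikov et al. (2026). Variance terms of order $(p/n)^m$ are familiar from the first of these. To our knowledge, neither the necessity of these terms under sparsity nor the thresholds in (2) have been established in this literature. We credit the proof techniques where we introduce them.

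## 2 Setup

### 2.1 The model

Fix $C_0>1$. The parameter space $\Theta_k$ consists of all parameters in (1) with
$$
|\alpha^*|\le C_0,\qquad \sigma_\eta,\sigma_v\in[1/C_0,C_0],\qquad \operatorname{card}(\operatorname{supp}\beta^*\cup\operatorname{supp}\gamma^*)\le k.
$$
The nonzero coefficients are unrestricted. The reduced form is $Y=X\pi^*+u$, with $\pi^*=\beta^*+\alpha^*\gamma^*$ and $u=\eta+\alpha^*v$. We write
$$
\sigma=\sigma_\eta/\sigma_v,\qquad Z=X/\sqrt n,\qquad R=Z^TZ,\qquad M_X=I_n-ZR^{-1}Z^T.
$$

### 2.2 The minimax variance factor

A *loss* is a continuous, even, nonnegative function that is nondecreasing on $[0,\infty)$. Estimators may be randomized. Given a sequence of designs and sparsity levels, we call $V$ a *lower bound* if, for every sequence of estimators and every loss $\ell$,
$$
\liminf_{n\to\infty}\ \sup_{\Theta_k}\ \mathbb E\,\ell\big(\sqrt n(\hat\alpha-\alpha^*)/\sigma\big)\ \ge\ \mathbb E\,\ell\big(\mathcal N(0,V)\big). \tag{3}
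$$
We call $V$ *attainable* if some estimator satisfies $\sqrt n(\hat\alpha-\alpha^*)/\sigma\to_d\mathcal N(0,V)$ along every sequence of parameters in $\Theta_k$. An attainable lower bound is the *minimax variance factor*. The OLS error is $v^TM_X\eta/v^TM_Xv$, so $1/(1-c)$ is attainable whenever $R$ is invertible.

## 3 Numerical example

Table 1 evaluates our results for dummies with $a=1/9$ and $k=n^\kappa$. The coverage rows give an upper bound on the worst-case coverage of the nominal 90% interval $\hat\alpha\pm1.645\,\sigma/\sqrt n$. This is the length used by post double Lasso, but the bound holds for every choice of center $\hat\alpha$. All entries are limits computed from the formulas.

**Table 1: Minimax variance factor and coverage**

| Range of $\kappa$ | $(0,\frac12)$ | $(\frac12,\frac59)$ | $(\frac59,\frac{11}{18})$ | $(\frac{11}{18},\frac23)$ | $(\frac23,1)$ |
|---|---|---|---|---|---|
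| Variance factor, $c=0.4$ | 1 | 1.40 | 1.56 | 1.62 | 1.67 |
| Coverage bound, $c=0.4$ | 0.90 | 0.84 | 0.81 | 0.80 | 0.80 |
| Variance factor, $c=0.8$ | 1 | 1.80 | 2.44 | 2.95 | 5.00 |
| Coverage bound, $c=0.8$ | 0.90 | 0.78 | 0.71 | 0.66 | 0.54 |

The ratio $c=0.4$ is that of the baseline simulations in Wüthrich and Zhu (2023). For $a\ge1/3$, which includes centered Bernoulli$(1/2)$ controls, the factor is $1+c$ throughout $1/2<\kappa<2/3$. For orthogonal controls it is $1/(1-c)$ throughout this range.

## 4 Theoretical analysis

For a vector or matrix, $|\cdot|_1$ is the sum and $|\cdot|_\infty$ the maximum of the absolute entries. We write $|\cdot|_2$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. Constants $C$ do not depend on $n$ and may change from line to line.

### 4.1 Correlations that sparse confounders can conceal

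**Assumption 1.** $p/n\to c\in(0,1)$, and the eigenvalues of $R$ are bounded away from zero and infinity.

Let $\Gamma(H)$ be the centered normal law on $\mathbb R^n\times\mathbb R^n$ with identity marginal covariances and cross-covariance $H$. For a prior $\Pi$ on pairs $(\gamma,\pi)\in\mathbb R^p\times\mathbb R^p$, let $P(\Pi,H)$ be the law of $(Z\gamma,Z\pi)$ plus an independent draw from $\Gamma(H)$. Then $P(\Pi,hI_n/\sqrt n)$ is a mixture of laws of $(D,Y)$ in model (1), with $\alpha^*=h/\sqrt n$, $\sigma_v^2=1$, and $\sigma_\eta^2=1-h^2/n$.

Let $N$ be a sequence of symmetric $p\times p$ matrices with $\|N\|=O(1)$. We call $N$ *concealable* if, for each $h\in\mathbb R$, there are priors $\Pi_0,\Pi_1$ with $o(k)$ expected nonzero entries such that
$$
\mathrm{TV}\Big(P\big(\Pi_1,\tfrac h{\sqrt n}I_n\big),\ P\big(\Pi_0,\tfrac h{\sqrt n}(I_n-ZNZ^T)\big)\Big)\to0. \tag{4}
$$
In words, confounders can cancel the part $ZNZ^T$ of the correlation created by the treatment effect.

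**Lemma 1 (Concealment).** *Let Assumption 1 hold. A symmetric $N$ with $\|N\|=O(1)$ is concealable in each of the following cases.*

*(i) $N$ is a sum of a fixed number of products $U_1U_2^T$ with $\|U_1\|+\|U_2\|=O(1)$ and $|U_1|_1+|U_2|_1=o(k\sqrt n)$.*

*(ii) $k/(n\log n)^{2/3}\to\infty$.*

The cost in part (i) is the $\ell_1$ norm of the factors, which can be far smaller than that of $N$. This produces the half powers of $d$ in (2). The proof sparsifies the columns of the factors by random sampling, an idea due to Maurey (see Pisier, 1981).

Part (ii) matches characteristic functions on an interval. This device is used in sequence models by Cai and Jin (2010), Comminges et al. (2021), and Kotekal and Gao (2024), and with infinitely divisible laws by Belomestny et al. (2019). We apply it twice in succession, which lets sparse vectors imitate a dense cross-covariance.

### 4.2 Lower bounds for all estimators

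**Proposition 1 (Lower bounds).** *Let Assumption 1 hold.*

*(i) If $N$ is concealable and $\limsup_n n^{-1}\|I_n-ZNZ^T\|_F^2\le1/V$, then $V$ is a lower bound.*

*(ii) The minimax variance factor is $1/(1-c)$ if $k/(n\log n)^{2/3}\to\infty$. The same holds if $k/\sqrt n\to\infty$ and $\|R\|_\infty=O(1)$.*

The condition $\|R\|_\infty=O(1)$ covers orthogonal designs and Gram matrices of bounded bandwidth. In the orthogonal case, the threshold $\sqrt n$ agrees with the one for noise variance estimation in Comminges et al. (2021).

### 4.3 The exact bound for dummy controls

**Assumption 2.** $p/n\to c\in(0,1)$, and $d=d_0n^a$ for fixed $a\in(0,1]$ and $d_0\in(0,1/2]$. The entries of $X$ are independent Bernoulli$(d/n)$ variables, standardized to have mean zero and variance one.

This assumption describes how the design is drawn. All risks remain conditional on $X$.

**Proposition 2 (The staircase).** *Let Assumption 2 hold, fix an integer $j\ge0$, and let $V_j=\sum_{m=0}^jc^m$. There is a constant $K=K(j)$ with the following property. For each sequence $k$, there are sets of designs with probability tending to one such that, along every sequence of designs in these sets:*

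*(i) $V_j$ is a lower bound if $j=0$ or $k/(\sqrt n\,d^{(j-1)/2})\to\infty$;*

*(ii) $V_j$ is attainable if $k(\log n)^K\le\min\{\sqrt n\,d^{j/2},n^{2/3}\}$;*

*(iii) the minimax variance factor is $1/(1-c)$ if $k/(n\log n)^{2/3}\to\infty$.*

Parts (i) and (ii) together give (2). Both use the same polynomial. Define $P_0=O_0=1$ and, for $m\ge1$,
$$
P_m(x)=xO_{m-1}(x)-P_{m-1}(x),\qquad O_m(x)=P_m(x)-cO_{m-1}(x). \tag{5}
$$
By induction, $P_m(0)=(-1)^m$ and $O_m(0)=(-1)^mV_m$. Hence $q_j=(-1)^jO_j/V_j$ has degree $j$ and $q_j(0)=1$. Put
$$
A=q_j(ZZ^T),\qquad B_*=Z^TAZ=\frac{(-1)^j}{V_j}\big(P_j(R)+P_{j+1}(R)\big). \tag{6}
$$
Our estimator imitates the infeasible ratio $v^TAu/v^TAv$.

To construct it, split the rows of $X$ into $\lceil\log n\rceil$ groups of nearly equal size, and do the same with the columns. The groups are chosen without reference to the entries of $X$. A *route* of length $l\ge0$ is a sequence $(I_0,\dots,I_l)$ of distinct groups that starts with a column group and alternates between column and row groups. Let $G_m$ be the block of $Z$ or $Z^T$ with rows $I_m$ and columns $I_{m-1}$. The *route matrix* $F$ maps $\theta\in\mathbb R^p$ to $G_l\cdots G_1\theta_{I_0}$, padded with zeros.

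Let $\tilde S_l$ be the sum of all route matrices of length $l$, and let $\mathcal F$ be the set of route matrices of length at most $2j+2$. Define
$$
B=\frac{(-1)^j}{V_j}\big(\tilde S_{2j}+\tilde S_{2j+2}\big).
$$
With $L=\log n$, the estimator has three steps.

1. Compute the $p\times2$ matrix $\hat T=R^{-1}Z^T(D,Y)$ and $\hat\Sigma=(D,Y)^TM_X(D,Y)/(n-p)$. Draw a centered normal $p\times2$ matrix $W'$ with covariance $\hat\Sigma\otimes R^{-1}$. Set $T_1=\hat T+LW'$ and $T_2=\hat T-W'/L$.
2. For each column $t$ of $T_1$, minimize $|\theta|_1$ subject to $\max_{F\in\mathcal F}|F(t-\theta)|_\infty\le L^2$. Let $\tilde T$ contain the two solutions.
3. Report $\hat\alpha_j=\hat Q_{12}/\hat Q_{11}$, where
$$
\hat Q=(D,Y)^TM_X(D,Y)+(T_2-\tilde T)^TB(T_2-\tilde T).
$$

Step 1 is a standard randomized substitute for sample splitting (e.g., Rasines and Young, 2023). Step 2 is a linear program in the style of Candès and Tao (2007), with additional constraints. The analysis rests on two lemmas.

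**Lemma 2 (Polynomials and routes).** *Under Assumption 2, for fixed $j\ge0$,*
$$
\|B-B_*\|_F=o_p(\sqrt n),\qquad n^{-1}\operatorname{tr}A\to_p1/V_j,\qquad n^{-1}\|A\|_F^2\to_p1/V_j.
$$

**Lemma 3 (Uniform bias bound).** *Let Assumption 2 hold, fix $j\ge1$, and let $k$ be an integer in $[\sqrt n,n]$. There is $K'=K'(j)$ such that, with probability tending to one,*
$$
|\delta'^TB\delta|\le k\big(d^{-j/2}+\sqrt{k/n}\big)(\log n)^{K'}
$$
*for all $\delta,\delta'$ in $\{\theta:\ |\theta|_1\le k,\ \max_{F\in\mathcal F}|F\theta|_\infty\le1\}$.*

Lemma 2 uses the known link between walks and orthogonal polynomials (Sodin, 2007). Restricting walks to distinct groups is a form of color coding (Alon et al., 1995; Hopkins and Steurer, 2017).

Lemma 3 is the main step of the upper bound. Its two terms reach $\sqrt n$ at the two upper thresholds in (2). The proof separates light from heavy entries, in the spirit of Friedman et al. (1989), and repeats this separation at every step of a route.

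### 4.4 Key takeaways

For dummy controls there are three regimes, up to logarithmic factors in their boundaries.

**Regime (i) ($k\ll\sqrt n$).** Not knowing which controls matter costs nothing to first order.

**Regime (ii) ($\sqrt n\ll k\ll n^{2/3}$).** No estimator attains the nominal variance of post double Lasso, but OLS is inefficient. Informally, about $d^l$ controls lie within $l$ steps of a vertex in the graph that links observations to their active dummies. Coefficients placed on $d^{l/2}$ of these controls can imitate a shift of the whole neighborhood. About $\sqrt n$ such clusters conceal $R^l$, which adds $c^{l+1}$ to the variance factor.

**Regime (iii) ($k\gg n^{2/3}$).** Sparsity has no first-order minimax value, although the fraction of relevant controls may still tend to zero.

The limiting spectrum of $R$ is the same for every $a\in(0,1]$, so it does not determine the efficiency bound. Orthogonal designs are usually regarded as the easiest case for the Lasso. Beyond $\sqrt n$ they have the largest possible minimax variance factor.

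## 5 Implications for inference

Let $V$ be a lower bound. Taking $\ell(x)=x^2$ in (3) shows that any estimator whose variance is uniformly at most $(1+o(1))\sigma^2/n$ satisfies
$$
\liminf_{n\to\infty}\ \sup_{\Theta_k}\ \frac{|\mathbb E\hat\alpha-\alpha^*|}{\sigma/\sqrt n}\ \ge\ \sqrt{V-1}.
$$
On step $j$ the right side is $\sqrt{c+\cdots+c^j}$. An OVB comparable to the standard error is therefore shared by every estimator with the nominal precision of post double Lasso.

Letting $\ell$ increase to $1\{|x|>z\}$ shows that the worst-case coverage of $\hat\alpha\pm z\sigma/\sqrt n$ is asymptotically at most $2\Phi(z/\sqrt V)-1$. This gives the coverage rows of Table 1. The bound covers data-dependent penalties and rules that choose between Lasso and OLS estimates after a robustness check.

Conversely, under Proposition 2(ii), the interval $\hat\alpha_j\pm z\hat\sigma\sqrt{V_j/n}$ has uniform asymptotic coverage $2\Phi(z)-1$, where $\hat\sigma$ is computed from the OLS residuals. It is asymptotically shorter than the OLS interval by the factor $\sqrt{1-c^{j+1}}$.

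## 6 Conclusion

For independent dummy controls, we have determined the minimax variance for the treatment effect at all polynomial sparsity levels, except near the step boundaries. The results are asymptotic and worst-case, and they assume $p<n$ and normal homoscedastic errors. The estimator needs a choice of $j$, hence an upper bound on $k$, and its logarithmic tuning constants are not calibrated for small samples. An exact formula for an arbitrary design between $\sqrt n$ and $n^{2/3}$ remains open.

## Appendix A: Proofs for the main results

### A.1 Lemma 1(i)

In this subsection and the next, $E=hN/\sqrt n$ and
$$
H_s=\frac h{\sqrt n}(I_n-ZNZ^T)+sZEZ^T,\qquad s\in[0,1].
$$
Thus (4) compares $P(\Pi_1,H_1)$ with $P(\Pi_0,H_0)$. For large $n$, $\|H_s\|\le1/4$.

**Preliminary.** Fix a constant $\tau>0$ with $\tau\|Z\|\le1/2$. A draw from $\Gamma(H_s)$ can be written as $\tau(Zz,Zz')$ plus an independent normal vector, where $z,z'$ are independent $\mathcal N(0,I_p)$.

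Let $\nu=\nu_+-\nu_-$ be a finite signed measure on $\mathbb R^p\times\mathbb R^p$ with finite support and total mass zero. Let $\Pi_s$ be the law of $\tau$ times a compound Poisson vector with jump intensity $(1-s)\nu_++s\nu_-$. Define
$$
\Lambda_\nu(z,z')=\int\exp\Big(\xi^Tz+\xi'^Tz'-\tfrac12|\xi|_2^2-\tfrac12|\xi'|_2^2\Big)\,d\nu(\xi,\xi').
$$
Take a smooth compactly supported $\varphi$ with $|\varphi|\le1$, and differentiate $\int\varphi\,dP(\Pi_s,H_s)$ in $s$. There are two contributions.

- The change in covariance contributes $\tau^{-2}\sum_{i,l}E_{il}\,\mathbb E[\partial_{z_i}\partial_{z'_l}\varphi]$. By Gaussian integration by parts, this equals $\tau^{-2}\mathbb E[\varphi\,z^TEz']$.
- The change in intensity contributes the expected effect of one additional jump, integrated against $-\nu$. A jump $(\xi,\xi')$ acts as a shift of $(z,z')$, so this equals $-\mathbb E[\varphi\,\Lambda_\nu(z,z')]$.

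Integrating over $s$ and taking the supremum over $\varphi$ gives
$$
\mathrm{TV}\big(P(\Pi_1,H_1),P(\Pi_0,H_0)\big)\le\big\|\tau^{-2}z^TEz'-\Lambda_\nu(z,z')\big\|_{L^2}. \tag{7}
$$
The expected number of nonzero entries under $\Pi_s$ is at most the integral of $\operatorname{card}\operatorname{supp}(\xi,\xi')$ against $|\nu|$.

**Main proof.** The expression inside the norm in (7) is linear in $(E,\nu)$. It therefore suffices to construct $\nu$ for a single product. After absorbing a constant into $h$, we have
$$
E=\frac h{\sqrt n}\sum_wa_wb_w^T,
$$
where $a_w,b_w$ are the columns of matrices $U_1,U_2$ with operator norms at most one.

Let $t>0$ be small. For $|a|_2\le1$, let $\mu_a$ be the law of a vector with independent entries, the $i$th being $t\operatorname{sgn}(a_i)$ with probability $|a_i|$ and zero otherwise. Put
$$
\bar\mu_a=\frac{\mu_a-\mu_{-a}}{2t},\qquad f_a(z)=\int e^{\xi^Tz-|\xi|_2^2/2}\,d\bar\mu_a(\xi),\qquad \nu=\frac h{\tau^2\sqrt n}\sum_w\bar\mu_{a_w}\otimes\bar\mu_{b_w}.
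$$
Then $\Lambda_\nu=h\tau^{-2}n^{-1/2}\sum_wf_{a_w}(z)f_{b_w}(z')$ and $\mathbb E[f_a(z)z]=a$. Moreover, with $x_i=a_ia_i'$,
$$
\mathcal K(a,a'):=\mathbb E[f_a(z)f_{a'}(z)]=\frac{M_+-M_-}{2t^2},\qquad M_\pm=\prod_i\big(1+|x_i|(\cosh t^2-1)\pm x_i\sinh t^2\big).
$$
Since $\sum_i|x_i|\le1$, we have $\log M_\pm=O(t^2)$ and
$$
\log M_+-\log M_-=2\sinh(t^2)\sum_ix_i+O\Big(t^6\sum_ix_i^2\Big).
$$
The mean value theorem now gives
$$
|\mathcal K(a,a')-a^Ta'|\le Ct^2\rho(a,a'),\qquad \rho(a,a'):=|a^Ta'|+\sum_ia_i^2a_i'^2.
$$
Because $\sum_ia_i^2a_i'^2\le1$ and the rows of $U_1$ have norm at most one,
$$
\sum_{w,w'}\rho(a_w,a_{w'})^2\le2\|U_1^TU_1\|_F^2+2\sum_i\Big(\sum_wa_{w,i}^2\Big)^2\le4p.
$$
The same bound holds for the $b_w$. The square of the right side of (7) equals
$$
\frac{h^2}{\tau^4n}\sum_{w,w'}\Big[\mathcal K(a_w,a_{w'})\mathcal K(b_w,b_{w'})-(a_w^Ta_{w'})(b_w^Tb_{w'})\Big],
$$
which is at most $Ct^2$ by the Cauchy–Schwarz inequality. The expected number of nonzero entries is at most $Ct^{-2}(|U_1|_1+|U_2|_1)/\sqrt n$. This is $o(k)$ if $t\to0$ slowly enough. ∎

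### A.2 Lemma 1(ii)

**Preliminary.** Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $T=C_1\sqrt{\log n}$ for a large constant $C_1$. For real random variables, write $\xi\equiv\xi'$ if their characteristic functions agree on $[-T,T]$.

*Replacement.* Suppose $\xi\equiv\xi'$, and fix $\tau>0$. Convolving the difference of their laws with $\mathcal N(0,\tau^2)$ gives the same result as convolving it with the function $g$ whose Fourier transform is
$$
\hat g(\omega)=e^{-\tau^2\omega^2/2}\big(1-\chi(2\omega/T)\big).
$$
For $C_1$ large,
$$
\|g\|_{L^1}\le C(\|\hat g\|_{L^2}+\|\hat g'\|_{L^2})\le Ce^{-\tau^2T^2/10}\le n^{-2}.
$$
Now let $\Psi:\mathbb R^p\to\mathbb R^{2n}$ be linear with $\|\Psi\|\le2\|Z\|$, and choose $\tau$ with $\tau\|Z\|\le1/4$. A draw from $\Gamma(H_s)$ contains an independent summand $\tau\Psi z$ with $z\sim\mathcal N(0,I_p)$. Suppose each of two vectors $\xi,\xi'$ has independent entries, with $\xi_i\equiv\xi_i'$. Replacing $\Psi\xi$ by $\Psi\xi'$ then changes the law of its sum with this noise by at most $p/n^2$ in total variation.

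*Sparse variables.* Let $\varepsilon\in(0,1)$. Suppose $\psi$ is smooth, $\psi(0)=0$, $\psi(-\omega)=\overline{\psi(\omega)}$, and $\psi$ and its first four derivatives are bounded by $2\varepsilon$ on $[-2,2]$. By Fourier inversion,
$$
\psi(\omega)\chi(\omega)=\int e^{i\omega x}m_\psi(x)\,dx
$$
for a real function $m_\psi$ with $\int m_\psi=0$ and $|m_\psi(x)|\le m_0(x):=C_2\varepsilon/(1+x^4)$. Here $C_2$ depends only on $\chi$.

Let $\xi^0$ and $\xi^\psi$ be $T^{-1}$ times compound Poisson variables with intensities $m_0$ and $m_0+m_\psi$. Each is nonzero with probability at most $C\varepsilon$ and has variance at most $C\varepsilon/T^2$. On $[-T,T]$, the characteristic function of $\xi^\psi$ is $e^{\psi(\omega/T)}$ times that of $\xi^0$. We make two choices of $\psi$. Sums below have independent terms.

(a) The choice $\psi(\omega)=-\varepsilon\omega^2/2$ gives a symmetric variable $\xi^1$ with
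$$
\xi^1\equiv\xi^0+\mathcal N(0,\varsigma^2),\qquad \varsigma^2=\varepsilon/T^2.
$$

(b) For $w\in\mathbb R$, put $b=\varepsilon+T^2w^2/\varepsilon$ and $y=Tw/b$. Then $|y|\le1/2$ and $by^2\le\varepsilon$, so $\psi(\omega)=-b(e^{iy\omega}-1-iy\omega)$ satisfies the conditions above. The variable $\zeta_w=\xi^\psi+(y/T)\operatorname{Poisson}(b)$ satisfies
$$
\zeta_w\equiv w+\xi^0,\qquad \mathbb P(\zeta_w\ne0)\le C\varepsilon+T^2w^2/\varepsilon.
$$

**Main proof.** Take $\varepsilon=(T^4/n)^{1/3}$ and $J=E/(2\varsigma^2)$. Then $\|J\|\to0$ and $\|E\|_F=O(1)$. From now on, $\xi^0$ and $\xi^1$ denote independent $p$-vectors with i.i.d. entries distributed as above. Put
$$
\gamma=\xi^0+\xi^1,\qquad w=\pm J(\xi^1-\xi^0).
$$
Given these vectors, draw the entries $\pi_i$ independently from the laws of $\zeta_{w_i}$. Let $\Pi_0$ be the law of $(\gamma,\pi)$ for the plus sign, and $\Pi_1$ its law for the minus sign. The expected number of nonzero entries is at most
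$$
Cn\varepsilon+CT^2\varsigma^2\|J\|_F^2/\varepsilon\le Cn\varepsilon+CT^4/\varepsilon^2=O\big((n\log n)^{2/3}\big)=o(k).
$$

We apply the replacement argument twice. Let $\check\xi^0,\tilde\xi^0$ be independent copies of $\xi^0$.

1. Conditionally on $(\xi^0,\xi^1)$, replace $\pi$ by $w+\check\xi^0$, using $\Psi x=(0,Zx)$.
2. Replace $\xi^1$ by $\tilde\xi^0+g$ with $g\sim\mathcal N(0,\varsigma^2I_p)$, using $\Psi x=(Zx,\pm ZJx)$.

At a total variation cost of $O(1/n)$, the coefficient pair becomes
$$
\big(\xi^0+\tilde\xi^0,\ \pm J(\tilde\xi^0-\xi^0)+\check\xi^0\big)+(g,\pm Jg).
$$
The first term has the same law for both signs, as we see by exchanging $\xi^0$ and $\tilde\xi^0$. The second term is normal and can be merged with the noise. The resulting marginal covariances do not depend on the sign. The cross-covariances are $H_0+ZEZ^T/2$ and $H_1-ZEZ^T/2$, which are equal. This proves (4). ∎

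### A.3 Proposition 1

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). If experiments indexed by $h\in\mathbb R$ are locally asymptotically normal with information $e>0$, then all estimators $\hat h$ satisfy
$$
\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}\ \mathbb E_h\ell(\hat h-h)\ge\mathbb E\,\ell\big(\mathcal N(0,1/e)\big).
$$

**Part (i).** By monotone convergence we may take $\ell$ bounded. Put $A_N=I_n-ZNZ^T$. Pass to a subsequence that realizes the limit inferior in (3) and along which $\|A_N\|_F^2/n\to e$. Then $1-c\le e\le1/V$.

In an eigenbasis of $A_N$, the law $\Gamma(hA_N/\sqrt n)$ is a product of standard bivariate normal laws with correlations $h\lambda_i/\sqrt n$. The eigenvalues $\lambda_i$ are bounded. Its log likelihood ratio against $\Gamma(0)$ is therefore
$$
h\,v^TA_Nu/\sqrt n-h^2e/2+o_p(1),
$$
and the family is locally asymptotically normal with information $e$.

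Fix a finite set $\mathcal H$, and let $\Pi_0^h,\Pi_1^h$ be the priors in (4). Let $\bar\Pi$ be the convolution of all $\Pi_0^{h'}$ with $h'\in\mathcal H$. Let $\Pi^h$ be the same convolution with the factor $\Pi_0^h$ replaced by $\Pi_1^h$. Convolution does not increase total variation, so for each $h\in\mathcal H$,
$$
\mathrm{TV}\big(P(\Pi^h,hI_n/\sqrt n),\ P(\bar\Pi,hA_N/\sqrt n)\big)\to0.
$$
By Markov's inequality, the first law mixes over parameters that lie in $\Theta_k$ with probability tending to one. These parameters have $\sqrt n\alpha^*=h$ and $\sigma\le1$. The second law is obtained from $\Gamma(hA_N/\sqrt n)$ by adding an independent vector whose law does not depend on $h$. Including that vector in the experiment leaves the likelihood ratios unchanged. The minimax theorem, applied to $\hat h=\sqrt n\hat\alpha$, now gives (3).

**Part (ii).** In the first case, $N=R^{-1}$ is concealable by Lemma 1(ii), and $\|I_n-ZNZ^T\|_F^2=n-p$.

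In the second case, fix $\epsilon>0$. Choose a polynomial $r$ with $|1-xr(x)|\le\epsilon$ on a compact subinterval of $(0,\infty)$ that contains the spectrum of $R$ for all $n$. The matrix $N=r(R)$ has $|N|_1=O(n)$, so Lemma 1(i) applies with $U_1=N$ and $U_2=I_p$. Also $\|I_n-ZNZ^T\|_F^2\le n-p+\epsilon^2p$. Apply part (i) and let $\epsilon\to0$.

In both cases OLS attains the bound. ∎

### A.4 Lemma 2

**Preliminary.** Under Assumption 2, the entries of $Z$ are independent and centered, have variance $1/n$, and are bounded by $d^{-1/2}$. With probability tending to one, the singular values of $Z$ lie in
$$
[1-\sqrt c-o(1),\ 1+\sqrt c+o(1)]. \tag{8}
$$
This is due to Bai and Yin (1993) for $a=1$. For $a<1$ it follows from Dumitriu and Zhu (2024), who prove it for sparse centered Bernoulli matrices with $d/\log n\to\infty$. In particular, Assumption 1 and $\|Z\|\le2$ hold on sets of probability tending to one.

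Regard the rows and columns as the vertices of a complete bipartite graph with edge weights $Z_{vw}=Z_{wv}$. The weight of a walk is the product of its edge weights. Let $S_l$ be the matrix whose $(w,w_0)$ entry is the total weight of self-avoiding walks of length $l$ from column $w_0$ to vertex $w$. Thus $S_0=I_p$ and $S_1=Z$.

Distinct self-avoiding walks from $w_0$ have uncorrelated weights with second moment $n^{-l}$. Hence $\mathbb E\|S_l\|_F^2\le n$. The matrix $\tilde S_l$ omits exactly those walks that visit some group twice. There are $O(n^{l+1}/\log n)$ of them, so
$$
\mathbb E\|S_l-\tilde S_l\|_F^2=O(n/\log n). \tag{9}
$$

**Main proof.** For $l\ge1$, let $(Z_l,c_l)=(Z^T,1)$ if $l$ is odd and $(Z_l,c_l)=(Z,c)$ if $l$ is even. The product $Z_lS_l$ extends each walk by one step. That step reaches a new vertex, returns to the preceding vertex, or closes a cycle. Therefore
$$
Z_lS_l=S_{l+1}+\mathcal DS_{l-1}-\mathcal E_1+\mathcal E_2.
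$$
Here $\mathcal D$ is diagonal with $\mathcal D_{ww}=\sum_vZ_{vw}^2$. The matrix $\mathcal E_1$ collects the terms of $\mathcal DS_{l-1}$ in which $v$ already lies on the walk, and $\mathcal E_2$ collects the steps that close a cycle. Bernstein's inequality gives $\|\mathcal D-c_lI\|\to_p0$.

Each term of $\mathcal E_1$ or $\mathcal E_2$ is the weight of a walk of length $l+1$ that contains a cycle or uses an edge three times. Expand $\mathbb E\|\mathcal E_i\|_F^2$ over pairs of such walks with common endpoints. There are boundedly many shapes of pairs, and a shape contributes only if every edge is used at least twice. A shape with $n_v$ vertices and $n_e$ distinct edges contributes at most
$$
n^{n_v-n_e}\,d^{-(l+1-n_e)}.
$$
The shape is connected. If it contains a cycle, then $n_v\le n_e$ and the contribution is $O(1)$. Otherwise $n_v=n_e+1$, and the edge used three times forces $n_e\le l$, so the contribution is $O(n/d)$. We conclude that
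$$
\|Z_lS_l-S_{l+1}-c_lS_{l-1}\|_F=o_p(\sqrt n).
$$
Comparing with (5) and using $\|Z\|\le2$, induction gives
$$
\|S_{2m}-P_m(R)\|_F+\|S_{2m+1}-ZO_m(R)\|_F=o_p(\sqrt n)
$$
for each fixed $m$. Together with (6) and (9), this proves the first claim.

For $m\ge1$, the matrix $S_{2m}$ has zero diagonal, so $\operatorname{tr}P_m(R)=o_p(n)$. By (5), $p^{-1}\operatorname{tr}O_j(R)\to_p(-c)^j$. Hence
$$
\frac{\operatorname{tr}A}n=\frac{n-p+\operatorname{tr}q_j(R)}n\ \to_p\ 1-c+\frac{c^{j+1}}{V_j}=\frac1{V_j}.
$$

The last claim is immediate for $j=0$. For $j\ge1$, let $r(x)=(q_j(x)-1)/x$, a polynomial of degree $j-1$. Then
$$
\|A\|_F^2-\operatorname{tr}A=\operatorname{tr}\big(B_*r(R)\big).
$$
From (5), $xP_m=P_{m+1}+(1+c)P_m+cP_{m-1}$ for $m\ge1$. Thus $r(P_j+P_{j+1})$ is a linear combination of polynomials $P_m$ with $m\ge1$, and the trace is $o_p(n)$. ∎

### A.5 Lemma 3

In this subsection and the next, $\lesssim$ hides a constant times a power of $\log n$ whose exponent depends only on $j$. The number of routes is $\lesssim1$. It suffices to treat one route of length $l^*\in\{2j,2j+2\}$, with failure probability $O(n^{-2})$ on the event $\|Z\|\le2$. The matrices $G_1,\dots,G_{l^*}$ of a route are disjoint blocks, so they are independent.

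**Preliminary.** Let $\mathcal S(s)$ be the set of vectors, of the relevant dimension, with entries in $\{0,\pm1\}$ and at most $s$ nonzero entries. It has at most $(3n)^s$ elements. Its convex hull is $\{f:|f|_1\le s,\ |f|_\infty\le1\}$.

Let $G$ be one of the blocks. Let $\mathcal C$ be a set of at most $(3n)^s$ vectors, independent of $G$, with $|f|_\infty\le b$ and $|f|_2\le C\sqrt s$ for all $f\in\mathcal C$. For $g\in\mathcal S(s)$, the variable $g^TGf$ is a sum of independent centered terms bounded by $b/\sqrt d$, with total variance at most $Cs^2/n$. Apply Bernstein's inequality at level $4s\log(3n)$ and take a union bound. With probability at least $1-n^{-2}$,
$$
\max_{f\in\mathcal C,\ g\in\mathcal S(s)}|g^TGf|\le sb',\qquad b'=C\log n\,\big(b/\sqrt d+\sqrt{s/n}\big).
$$
Call the $s$ entries of $Gf$ that are largest in absolute value its *heavy part*, and the remainder its *light part*. If there are fewer than $s$ entries, all are heavy. On the event above,
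$$
|\text{heavy part}|_1\le sb',\qquad |\text{light part}|_\infty\le b',\qquad |\text{light part}|_2\le\|G\|\,|f|_2. \tag{10}
$$

Put
$$
\epsilon_l=d^{-l/2}+\sqrt{k/n},\qquad s_m=\lceil k\min\{1,\epsilon_m\}\rceil.
$$
Since $\sqrt n\le k\le n$, for large $n$ we have
$$
s_m\le k,\qquad \tfrac12k\epsilon_m\le s_m\le2k\epsilon_m,\qquad \epsilon_m\epsilon_l\le3\epsilon_{m+l},\qquad \epsilon_l/\sqrt d+\sqrt{k/n}\le2\epsilon_{l+1}.
$$

For $0\le m<j$, let $\mathcal C_{m,m}=\mathcal S(s_m)\subset\mathbb R^{I_m}$. For $m<l\le l^*$, let $\mathcal C_{m,l}$ consist of the light parts of $G_lf$ for $f\in\mathcal C_{m,l-1}$, defined with $s=s_m$. Each $\mathcal C_{m,l}$ contains zero, has at most $(3n)^{s_m}$ elements, and depends only on $G_1,\dots,G_l$.

Apply (10) successively, conditioning each time on the earlier blocks. On $\|Z\|\le2$, outside an event of probability $O(n^{-2})$, we obtain for all these $m$ and $l$
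$$
|f|_\infty\lesssim\epsilon_{l-m}\qquad\text{for } f\in\mathcal C_{m,l}, \tag{11}
$$
$$
|\text{heavy part of }G_lf|_1\lesssim s_m\epsilon_{l-m}\lesssim k\epsilon_l\qquad\text{for } f\in\mathcal C_{m,l-1}. \tag{12}
$$

**Main proof.** The rest of the argument is deterministic. Given $\delta,\delta'$ as in the lemma, put
$$
f_l=G_l\cdots G_1\delta_{I_0},\qquad g_l=G_{l+1}^T\cdots G_{l^*}^T\delta'_{I_{l^*}}.
$$
Initial segments of the route and of its reversal are routes, so $|f_l|_\infty\le1$ and $|g_l|_\infty\le1$ for all $l$. The contribution of the route to $\delta'^TB\delta$ is a constant times $g_l^Tf_l$, which does not depend on $l$.

Let $\mathcal M_l$ be the Minkowski sum of the sets $\operatorname{conv}\mathcal C_{m,l}$ over $0\le m\le\min\{l,j-1\}$. By linearity and (12), whenever $f\in\lambda\mathcal M_{l-1}$ we can write
$$
G_lf=r+h,\qquad r\in\lambda\sum_{m\le\min\{l-1,j-1\}}\operatorname{conv}\mathcal C_{m,l},\qquad |h|_1\lesssim\lambda k\epsilon_l. \tag{13}
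$$

*The first $j-1$ steps.* We claim that for each $l<j$, $f_l\in\lambda\mathcal M_l$ for some $\lambda\lesssim1$. For $l=0$ this follows from $|f_0|_1\le k=s_0$ and $|f_0|_\infty\le1$. For $0<l<j$, use (13) to write $f_l=r+h$. By (11), $|r|_\infty\lesssim1$. Since $|f_l|_\infty\le1$, it follows that $|h|_\infty\lesssim1$. Also $|h|_1\lesssim k\epsilon_l\lesssim s_l$. Hence $h\in\lambda'\operatorname{conv}\mathcal C_{l,l}$ for some $\lambda'\lesssim1$, which proves the claim.

*The remaining steps.* Set $r_{j-1}=f_{j-1}$. For $l=j,\dots,l^*$, use (13) to write $G_lr_{l-1}=r_l+h_l$. Then
$$
g_{j-1}^Tf_{j-1}=\sum_{l=j}^{l^*}g_l^Th_l+g_{l^*}^Tr_{l^*}.
$$
Each term of the sum is at most $|h_l|_1\lesssim k\epsilon_j$ in absolute value. For the last term, $|g_{l^*}|_1\le k$, and (11) gives $|r_{l^*}|_\infty\lesssim\epsilon_{l^*-j+1}\le\epsilon_j$. The route therefore contributes $\lesssim k\epsilon_j$. Summing over routes completes the proof. ∎

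### A.6 Proposition 2

Chernoff's inequality gives $\|Z\|_\infty+\|Z^T\|_\infty\le C\sqrt d$ with probability tending to one. We restrict to sets of designs on which this bound and (8) hold, and on which the conclusions of Lemma 2 hold with deterministic $o(\cdot)$ terms. For $j\ge1$ we also require the conclusion of Lemma 3 at sparsity $\max\{k,\lceil\sqrt n\rceil\}$, taking $k\le p$ without loss of generality. These sets can be chosen with probability tending to one. Part (iii) then follows from Proposition 1(ii).

**Part (i).** For $j=0$, take $N=0$ in Proposition 1(i). For $j\ge1$, take $N=-r(R)$ with $r(x)=(q_j(x)-1)/x$, so that $I_n-ZNZ^T=A$.

The matrix $N$ is a fixed linear combination of $R^0,\dots,R^{j-1}$. Write $R^l=UU^T$, with $U=R^{l/2}$ for even $l$ and $U=R^{(l-1)/2}Z^T$ for odd $l$. In both cases $U$ is a product of $l$ factors $Z$ or $Z^T$. Therefore
$$
\|U\|=O(1),\qquad |U|_1\le Cn\,d^{l/2}=o(k\sqrt n).
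$$
By Lemma 1(i), $N$ is concealable. By Lemma 2, $\|A\|_F^2/n\to1/V_j$. Proposition 1(i) gives the claim.

**Part (ii).** Fix any sequence of parameters in $\Theta_k$. Let $\Sigma$ be the covariance matrix of $(v_i,u_i)$; its eigenvalues are bounded away from zero and infinity. Write $\mathbf e=(v,u)$ and $T^*=\sqrt n(\gamma^*,\pi^*)$.

We have $\hat T=T^*+W$, where $W=R^{-1}Z^T\mathbf e$ is normal with covariance $\Sigma\otimes R^{-1}$ and independent of $\hat\Sigma$. Also $\hat\Sigma-\Sigma=O_p(n^{-1/2})$. Put
$$
W_1=W+LW',\qquad W_2=W-W'/L,\qquad \Delta=\tilde T-T^*,
$$
so that $T_2-\tilde T=W_2-\Delta$. Counting routes gives $\|B\|\lesssim1$, and Lemma 2 gives $\|B\|_F=O(\sqrt n)$. The matrix $B$ is symmetric, because reversing a route of even length transposes its matrix.

*The preliminary estimate.* The matrices $FW_1$, $F\in\mathcal F$, have $\lesssim n$ entries in total. Given $\hat\Sigma$, each is centered normal, with standard deviation $O(L)$ on an event of probability tending to one. Both columns of $T^*$ are therefore feasible in Step 2 with probability tending to one.

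On this event, each column $\delta$ of $\Delta$ satisfies $\max_{F\in\mathcal F}|F\delta|_\infty\le2L^2$. The routes of length zero give $|\delta|_\infty\le2L^2$. Let $S$ be the set of relevant controls. Minimality of the $\ell_1$ norm gives $|\delta_{S^c}|_1\le|\delta_S|_1$. Hence
$$
|\delta|_1\le4kL^2,\qquad |\delta|_2^2\le8kL^4.
$$
For $j\ge1$, Lemma 3 applied to the columns of $\Delta/(4L^2)$ gives $\Delta^TB\Delta=o_p(\sqrt n)$ when $K$ is large enough. For $j=0$, the same conclusion follows from $\|B\|\,|\delta|_2^2\lesssim k$.

*The cross terms.* Given $\hat\Sigma$, normal regression gives
$$
W_2=W_1\Xi+W_3,\qquad \Xi=(\Sigma+L^2\hat\Sigma)^{-1}(\Sigma-\hat\Sigma)=O_p(n^{-1/2}).
$$
Here $W_3$ is conditionally centered normal and independent of $W_1$, and its covariance has norm $O_p(1)$. The matrix $\Delta$ is a function of $W_1$, and $\|W_1\|_F=O_p(L\sqrt n)$. Hence
$$
\Delta^TBW_2=O_p\big(L\|B\Delta\|_F\big)=o_p(\sqrt n),
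$$
because $\|B\Delta\|_F\lesssim\sqrt k\le n^{1/3}$ with probability tending to one.

*The main term.* The formulas for the means and variances of normal quadratic forms give
$$
\begin{aligned}
W^TBW&=W^TB_*W+\Sigma\operatorname{tr}\big((B-B_*)R^{-1}\big)+o_p(\sqrt n),\\
W'^TBW'&=\Sigma\operatorname{tr}(BR^{-1})+O_p(\sqrt n),\\
W^TBW'&=O_p(\sqrt n).
\end{aligned}
$$
Since $q_j(0)=1$, we also have $\mathbf e^TM_X\mathbf e+W^TB_*W=\mathbf e^TA\mathbf e$. Combining these relations,
$$
\hat Q=\mathbf e^TA\mathbf e+b_n\Sigma+o_p(\sqrt n),
$$
where $b_n=\operatorname{tr}((B-B_*)R^{-1})+L^{-2}\operatorname{tr}(BR^{-1})=o(n)$.

Because $\Sigma_{12}=\alpha^*\Sigma_{11}$, the term $b_n\Sigma$ cancels from the estimating equation:
$$
\hat Q_{12}-\alpha^*\hat Q_{11}=v^TA\eta+o_p(\sqrt n),\qquad \hat Q_{11}/n\to_p\sigma_v^2/V_j,
$$
where the second relation means that the difference of the two sides tends to zero in probability. Given $v$, the variable $v^TA\eta$ is centered normal with variance $\sigma_\eta^2|Av|_2^2$. By Lemma 2 and $\|A\|=O(1)$, we have $|Av|_2^2/n=\sigma_v^2/V_j+o_p(1)$. It follows that
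$$
\sqrt n(\hat\alpha_j-\alpha^*)/\sigma\to_d\mathcal N(0,V_j).\qquad∎
$$
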